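# A short proof of the semicontinuity criteria for Pareto solution maps in semi-infinite vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chuong, Huy and Yao gave necessary conditions for lower and for upper semicontinuity of the Pareto solution map of a semi-infinite vector optimization problem with continuous data on compact sets. They showed that the conditions are sufficient when the constraint set map is lower semicontinuous at the reference parameter. We give short, self-contained proofs of both theorems under the original hypotheses. In the main theorem, on lower semicontinuity, necessity comes from one chain of inequalities and sufficiency from two elementary properties of level sets. For feasible problems, the same proof yields a criterion for lower semicontinuity with no continuity assumption on the constraint set map.

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 90C34

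**Keywords** Semi-infinite vector optimization · Pareto solution map · Level set map · Domination property · Semicontinuity

## 1 Introduction

Fix a nonempty compact metric space $(\Omega,d)$ and a nonempty compact Hausdorff space $T$. For a compact space $\Theta$, write $C[\Theta,\mathbb R^n]$ for the space of continuous maps $\Theta\to\mathbb R^n$ with the maximum norm. The parameter space is
$$P:=C[\Omega,\mathbb R^s]\times C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m],$$
normed by the sum of the three norms. Both $\le$ and $<$ between vectors are meant in every coordinate. A parameter $p=(f,g,b)$ determines the problem
$$(\mathrm{SVO})_p:\qquad \min\nolimits_{\mathbb R^s_+} f(x)\quad\text{subject to}\quad x\in C(p),$$
where
$$C(p):=\{x\in\Omega\mid g(x,t)\le b(t)\ \ \forall t\in T\}.$$
The question is how its Pareto solution set $\mathcal S(p)$ varies with $p$.

For a fixed feasible set, semicontinuity of $\mathcal S$ was characterized by Xiang and Zhou [12] and Xiang and Yin [11]. Chuong, Huy and Yao [4, Theorems 4.1 and 5.1] allowed the constraints to vary as well. Later work treats quasiconvex problems [3], well-posedness [8] and semi-infinite set optimization [2].

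Our aim is a simpler proof of the main result of [4], the lower semicontinuity theorem. The new proof is direct in both directions and needs no case distinctions or subsequences. For completeness we also prove the upper semicontinuity theorem.

The ingredients have precedents, and our contribution is the short deduction from them.

- Lowering the objective outside a neighborhood is the perturbation used in [4]. We observe that any solution of the perturbed problem inside that neighborhood is already the point the theorem asks for.
- Passing from a nearby feasible point to a Pareto point that dominates it is a classical device. It goes back at least to Tanino and Sawaragi [10]; see also [2, 9].
- Level set maps appear in the stability theory of set optimization, for instance in Xu and Li [13].
- Minimizing the sum of the objectives over a level set is a standard way to produce Pareto solutions [5, 7].

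Everything we use is proved below, apart from textbook topology. We know of no shorter proof of the full theorem, although our step-by-step comparison (Remark 4.2) is with [4] only.

Section 2 fixes terminology, and Section 3 gives the two properties of level sets. Section 4 proves the main theorem and a corollary. Section 5 treats upper semicontinuity.

## 2 Preliminaries

We write $p=(f,g,b)$ for a variable parameter and $p_0=(f_0,g_0,b_0)$ for the reference one. The vector $(1,\dots,1)$, in any dimension, is denoted by $e$.

**Definition 2.1** The *level set* of $(\mathrm{SVO})_p$ at $x\in\Omega$ is
$$L(p,x):=\{z\in C(p)\mid f(z)\le f(x)\}.$$
A point $x\in C(p)$ is

(i) a *Pareto solution*, written $x\in\mathcal S(p)$, if $f(z)=f(x)$ for every $z\in L(p,x)$;

(ii) a *weak Pareto solution*, written $x\in\mathcal S^w(p)$, if no $z\in C(p)$ satisfies $f(z)<f(x)$.

These are the usual notions. In particular, $\mathcal S(p)\subset\mathcal S^w(p)$ and
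$$x\in L(p,x)=f^{-1}(f(x))\cap C(p)\qquad\forall x\in\mathcal S(p).\tag{2.1}$$

**Definition 2.2** Let $X$ be a topological space. A multifunction $F:X\rightrightarrows\Omega$ is

(i) *upper semicontinuous* (usc) at $u_0$ if every open set containing $F(u_0)$ contains $F(u)$ for all $u$ near $u_0$;

(ii) *lower semicontinuous* (lsc) at $u_0$ if $F(u_0)\neq\emptyset$ and every open set meeting $F(u_0)$ meets $F(u)$ for all $u$ near $u_0$.

We recall a standard consequence of the compactness of $\Omega$ (see [1, Chap. 17]).

**Lemma 2.3** *A multifunction $F:X\rightrightarrows\Omega$ with closed graph is usc at every point.*

*Proof* Let $V\supset F(u_0)$ be open. For each $z\in\Omega\setminus V$, choose an open box $U_z\times W_z$ around $(u_0,z)$ that misses the graph. Finitely many $W_z$ cover $\Omega\setminus V$. For $u$ in all the corresponding $U_z$ we have $F(u)\subset V$. □

## 3 Properties of the level set map

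**Proposition 3.1**

(i) *The maps $C$ and $L$ have closed graphs. In particular, $L$ is usc on $P\times\Omega$.*

(ii) *If $x\in C(p)$, then $L(p,x)$ contains a point of $\mathcal S(p)$.*

*Proof* (i) The evaluation $(p,x)\mapsto f(x)$ is continuous, because
$$\|f(x)-f_0(x_0)\|\le\|p-p_0\|+\|f_0(x)-f_0(x_0)\|.$$
In the same way, $(p,x)\mapsto g(x,t)-b(t)$ is continuous for each $t$. Both graphs are thus defined by non-strict inequalities between continuous functions, so they are closed. Lemma 2.3 now applies.

(ii) The set $L(p,x)$ is compact and contains $x$. Let $\bar z$ minimize $\langle e,f(\cdot)\rangle$ on it. Any $z\in L(p,\bar z)$ also lies in $L(p,x)$, so $f(z)\le f(\bar z)$ and $\langle e,f(z)\rangle\ge\langle e,f(\bar z)\rangle$. Hence $f(z)=f(\bar z)$, which shows that $\bar z\in\mathcal S(p)$. □

## 4 Lower semicontinuity of the Pareto solution map

**Theorem 4.1** (Chuong, Huy and Yao [4, Theorem 4.1]) *For $p_0\in P$, consider the following condition.*

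(A) *Whenever $x_0\in\mathcal S(p_0)$ and $V$ is a neighborhood of $x_0$ in $\Omega$, some $\bar x\in V\cap\mathcal S(p_0)$ satisfies*
$$f_0^{-1}(f_0(\bar x))\cap C(p_0)\subset V.$$

*Lower semicontinuity of $\mathcal S$ at $p_0$ implies* (A). *When $C$ is lsc at $p_0$, the two properties are equivalent.*

*Proof* *Necessity.* Let $\mathcal S$ be lsc at $p_0$, and let $x_0$ and $V$ be as in (A). Choose $r>0$ so that $V$ contains the closed ball of radius $r$ about $x_0$. For $\varepsilon>0$ put
$$f_\varepsilon(x):=f_0(x)-\varepsilon\max\{0,\,d(x,x_0)-r\}\,e,\qquad p_\varepsilon:=(f_\varepsilon,g_0,b_0).$$
Then $C(p_\varepsilon)=C(p_0)$, and $p_\varepsilon\to p_0$ as $\varepsilon\downarrow0$. By lower semicontinuity, there are $\varepsilon>0$ and $\bar x\in\mathcal S(p_\varepsilon)$ with $d(\bar x,x_0)<r$. Every $z\in L(p_0,\bar x)$ satisfies
$$f_\varepsilon(z)\le f_0(z)\le f_0(\bar x)=f_\varepsilon(\bar x).\tag{4.1}$$
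Since $\bar x\in\mathcal S(p_\varepsilon)$, both inequalities are equalities. Equality in the second, for all such $z$, says that $\bar x\in\mathcal S(p_0)$. Equality in the first says that $d(z,x_0)\le r$, so $L(p_0,\bar x)\subset V$. By (2.1), this proves (A).

*Sufficiency.* Assume (A), and let $C$ be lsc at $p_0$. Then $\mathcal S(p_0)\ne\emptyset$ by Proposition 3.1(ii). Let $V$ be an open set meeting $\mathcal S(p_0)$. By (A) and (2.1), $L(p_0,\bar x)\subset V$ for some $\bar x\in\mathcal S(p_0)$. As $L$ is usc, there are open sets $U\ni p_0$ and $W\ni\bar x$ such that
$$L(p,x)\subset V\qquad\forall (p,x)\in U\times W.\tag{4.2}$$
Since $C$ is lsc at $p_0$, for every $p\in U$ close enough to $p_0$ there is a point $x\in C(p)\cap W$. By Proposition 3.1(ii), $L(p,x)$ contains a point of $\mathcal S(p)$, and by (4.2) this point lies in $V$. Thus $\mathcal S$ is lsc at $p_0$. □

**Remark 4.2** In [4], necessity is proved by contradiction, with nested neighborhoods and three cases. The chain (4.1) replaces that analysis.

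For sufficiency, [4] studies auxiliary Pareto problems on the intersection of the feasible set with a closed neighborhood. Their solutions need not solve the full problem. This leads to an intermediate claim with two cases, three nested arguments by contradiction, and a final passage to the limit. A level set contains every feasible point that dominates one of its points, so here the difficulty does not arise.

The proof of sufficiency uses the continuity of $C$ only near Pareto solutions. We can therefore replace that hypothesis by one that is also necessary. Let
$$C^<(p_0):=\{x\in\Omega\mid g_0(x,t)<b_0(t)\ \ \forall t\in T\}$$
be the set of Slater points. Their connection with lower semicontinuity of feasible sets is well known; see, e.g., [6].

**Corollary 4.3** *Suppose that $C(p_0)\neq\emptyset$. Then $\mathcal S$ is lsc at $p_0$ if and only if* (A) *holds and $\mathcal S(p_0)\subset\operatorname{cl}C^<(p_0)$.*

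*Proof* Let $\mathcal S$ be lsc at $p_0$. Theorem 4.1 gives (A). Put $q_\varepsilon:=(f_0,g_0,b_0-\varepsilon e)$. Every open set meeting $\mathcal S(p_0)$ meets $\mathcal S(q_\varepsilon)\subset C^<(p_0)$ for small $\varepsilon>0$, which gives the inclusion.

For the converse, repeat the proof of sufficiency. It only remains to check that the open neighborhood $W$ of $\bar x\in\mathcal S(p_0)$ meets $C(p)$ for $p$ near $p_0$. By hypothesis, $W$ contains some $\hat x\in C^<(p_0)$. Since $T$ is compact, there is $\delta>0$ with $g_0(\hat x,t)-b_0(t)\le-\delta e$ for all $t\in T$. Hence $\hat x\in C(p)$ whenever $\|p-p_0\|<\delta$. □

The corollary applies to some problems for which $C$ is not lsc.

**Example 4.4** Take $\Omega=T=[0,1]$, $s=m=1$, and
$$f_0(x)=x,\qquad g_0(x,t)=\min\{x-\tfrac12,\,0\},\qquad b_0(t)=0.$$
Here $C(p_0)=[0,1]$, whereas $C(q_\varepsilon)\subset C^<(p_0)=[0,\frac12)$ for all $\varepsilon>0$. So $C$ is not lsc at $p_0$. However, $\mathcal S(p_0)=\{0\}\subset C^<(p_0)$, and (A) holds because $f_0$ is injective. By Corollary 4.3, $\mathcal S$ is lsc at $p_0$.

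## 5 Upper semicontinuity of the Pareto solution map

The proof of the companion theorem in [4] is already short. We keep its ideas and arrange them so that the metric is not needed.

**Theorem 5.1** (Chuong, Huy and Yao [4, Theorem 5.1]) *Upper semicontinuity of $\mathcal S$ at $p_0\in P$ implies $\mathcal S(p_0)=\mathcal S^w(p_0)$. When $C$ is lsc at $p_0$, the two properties are equivalent.*

*Proof* *Necessity.* Let $\mathcal S$ be usc at $p_0$, and let $\bar x\in\mathcal S^w(p_0)$. For $\varepsilon>0$ put
$$f_\varepsilon(x):=f_0(x)+\varepsilon\|f_0(x)-f_0(\bar x)\|\,e,\qquad p_\varepsilon:=(f_\varepsilon,g_0,b_0).$$
If $z\in L(p_\varepsilon,\bar x)$, then $f_0(z)=f_0(\bar x)$, since otherwise $f_0(z)<f_\varepsilon(z)\le f_0(\bar x)$, contrary to $\bar x\in\mathcal S^w(p_0)$. Hence $f_\varepsilon(z)=f_\varepsilon(\bar x)$, and so $\bar x\in\mathcal S(p_\varepsilon)$ for every $\varepsilon>0$. As $p_\varepsilon\to p_0$, the open set $\Omega\setminus\{\bar x\}$ cannot contain $\mathcal S(p_0)$. Thus $\bar x\in\mathcal S(p_0)$.

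*Sufficiency.* Let $C$ be lsc at $p_0$, and let $\mathcal S(p_0)=\mathcal S^w(p_0)$. Let $F$ be the multifunction whose graph is the closure of the graph of $\mathcal S$. It is usc by Lemma 2.3, and $\mathcal S(p)\subset F(p)\subset C(p)$ by Proposition 3.1(i). It therefore suffices to show that $F(p_0)\subset\mathcal S^w(p_0)$.

Take $x\in C(p_0)\setminus\mathcal S^w(p_0)$, and choose $z\in C(p_0)$ with $f_0(z)<f_0(x)$. By continuity of evaluation, there are open sets $U\ni p_0$, $W\ni x$ and $W'\ni z$ such that $f(z')<f(x')$ for all $(p,x',z')\in U\times W\times W'$. Shrink $U$ so that $C(p)$ meets $W'$ for all $p\in U$. Then $U\times W$ misses the graph of $\mathcal S$, so $x\notin F(p_0)$. □

**Remark 5.2** The metric was used only in the necessity part of Theorem 4.1. If $\Omega$ is merely compact Hausdorff, Urysohn's lemma gives a continuous $h:\Omega\to[0,1]$ with $h(x_0)=0$ and $h=1$ outside $V$. That argument then works with $h$ in place of $d(\cdot,x_0)$ and $r=\frac12$. Hence Theorems 4.1 and 5.1 and Corollary 4.3 hold for every nonempty compact Hausdorff space $\Omega$.
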